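# A tight congestion gap for two-layer cutset relaxations with connected traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Raack and Koster associate a packing polytope with every cut of a two-layer network and describe some of its facets. We ask how much could be gained from knowing all facets for all cuts. We construct $n$-node networks and a fractional solution lying in all of these polytopes such that every integer design within a prescribed factor of its cost exceeds some channel limit by a factor $\Omega(\log n/\log\log\log n)$. This is tight if the demands connect all nodes, as they do in our examples. In that case the linear relaxation with plain connectivity cuts can already be rounded with congestion $O(\log n/\log\log\log n)$ and cost factor $O(\log n/\log\log n)$. Without the assumption on the demands, congestion $\Omega(\sqrt n)$ can be necessary.

Keywords: *two-layer network design, cutset inequalities, integrality gap, randomized rounding*

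## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes, the *physical layer*, and let $\Pi$ be a set of admissible paths in $G$, the *light-paths*. A link $e$ offers an integer number $B_e\ge1$ of channels, and $\Pi[e]$ is the set of light-paths using $e$. A capacity module on $p\in\Pi$ costs $w_p\ge0$. Every pair of nodes has a demand $D_{uv}\ge 0$, measured in modules. The traffic is *connected* if the pairs with positive demand form a connected graph on all of $V$. We write $x(A)$ for $\sum_{p\in A}x_p$.

A vector $x\in\mathbb R_+^\Pi$ *supports* $D$ if all demands can be routed simultaneously and fractionally in the *virtual layer*. This is the multigraph on $V$ in which each $p\in\Pi$ is an edge of capacity $x_p$ between its end-nodes. A *design* is an integer vector $y$ supporting $D$. Its *congestion* is
$$\operatorname{cong}(y):=\max_{e\in E}\ y(\Pi[e])/B_e .$$
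The two-layer problem considered in [19] asks for a cheapest design of congestion at most 1.

**Two-layer cuts** For $\emptyset\ne S\subsetneq V$, let $O(S)$ be the set of light-paths with exactly one end-node in $S$. These are the paths crossing the physical cut $\delta(S)$ an odd number of times. With $b_0(S):=\lceil\sum_{u\in S,v\notin S}D_{uv}\rceil$, put
$$P(S):=\operatorname{conv}\{x\in\mathbb Z_+^\Pi:\ x(O(S))\ge b_0(S),\ \ x(\Pi[e])\le B_e\ \ \forall e\in\delta(S)\}.$$
After dropping the paths that avoid the cut and merging equal columns, this is the polytope of Raack and Koster [19]. They give a complete description for three links with equal channel numbers, and two general classes of facets. They leave the evaluation of these inequalities to future work.

The furthest this approach can go is a complete description of every $P(S)$. We therefore study the *cutset closure*
$$Q:=\{x\in\mathbb R^\Pi_+:\ x\text{ supports }D,\ \ x(\Pi[e])\le B_e\ \forall e\in E,\ \ x\in P(S)\ \forall S\}.$$
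Let $Q_0$ be obtained by replacing the condition $x\in P(S)$ with $x(O(S))\ge1$. For connected traffic we have $Q\subseteq Q_0$.

**Results** How many additional channels are needed to realize a point of $Q$ at comparable cost? For connected traffic, the worst-case congestion is
$$\Theta\!\left(\frac{\log n}{\log\log\log n}\right).$$
The lower bound (Theorem 2.4) holds for every prescribed cost factor, with two channels per link and all single-hop light-paths admissible. The upper bound (Theorem 3.5) holds already for $Q_0$, and comes with the best possible cost factor $O(\log n/\log\log n)$. So, for connected traffic, all facets of all two-layer cutset polytopes together improve neither worst-case guarantee by more than a constant. Proposition 2.5 shows that the upper bound fails for general traffic.

**Earlier work** Standard tools round a point of $Q_0$ with congestion and cost factor $O(\log n)$: one samples at rate $\Theta(\log n)$ to preserve all cuts [10] and applies the flow-cut gap [14]. The closest algorithm to ours is that of Antoniadis et al. [3] for a single layer, which combines a connecting backbone with sampling at this rate. Our algorithm has the same two ingredients. The new point is that a sublogarithmic rate suffices.

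If channel limits are ignored, the cost factor $O(\log n/\log\log n)$ follows from the spanner method of Mansour and Peleg [16] with the light spanners of [5]. Graphs of high girth are the usual obstruction, see also [2]. We claim no novelty for the cost bounds in isolation. For congestion, the familiar order is $\log n/\log\log n$, as a lower bound for path routing [13] and an upper bound for spanning trees [6]. Our example exceeds this order even against $Q$.

**Basic observations** For a metric $d$ on $V$, let $d(p)$ be the distance between the end-nodes of $p$, and put $xd:=\sum_p x_pd(p)$.

**Lemma 1.1** ([9, 18]). *A vector $x\ge 0$ supports $D$ if and only if $xd\ge\sum_{\{u,v\}}D_{uv}d(u,v)$ for every metric $d$ on $V$.*

The next lemma explains why congestion has to be studied together with cost.

**Lemma 1.2.** *If all single-hop light-paths are admissible and $Q\neq\emptyset$, then there is a design of congestion 1.*

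*Proof.* Install $B_e$ modules on the single-hop path of every link $e$. Take a routing for some $x\in Q$ and send the flow of each light-path along its links. Link $e$ then carries at most $x(\Pi[e])\le B_e$. □

Throughout, $n$ is sufficiently large and $\lambda:=\ln n$. All implied constants are absolute.

## 2 Lower bounds

Set
$$s:=\left\lfloor\frac{\lambda}{4\ln\ln\lambda}\right\rfloor,\qquad g:=\left\lfloor\frac{\lambda}{4\ln\lambda}\right\rfloor,\qquad \ell:=\left\lceil\frac{16s}{g}\right\rceil .$$
Then $16\le g\le s$, $4s\le\lambda$, and $\ell\le\min(s,\ln\lambda)$. We first build a virtual layer in which capacity $1/s$ per edge suffices fractionally, while integer solutions need $\Omega(1/\ell)$ on average. This average is so large that few physical links are enough to detect an overload.

**Lemma 2.1.** *There is a simple $s$-edge-connected graph $\Gamma$ with no cycle of length at most $g$, whose number $m$ of edges satisfies $s\le m\le(4s)^{g+1}$.*

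*Proof.* On $N:=2(4s)^g$ nodes, take an edge-maximal graph with degrees at most $4s$ and no cycle of length at most $g$. By maximality, any two nodes of degree less than $4s$ are at distance less than $g$. Hence there are at most $(4s)^g=N/2$ such nodes, and the number of edges lies between $sN$ and $2sN$.

As long as some component has a cut with fewer than $s$ edges, delete that cut. This removes at most $(s-1)(N-1)$ edges. Let $\Gamma$ be a remaining component that has an edge. □

**Lemma 2.2.** *If $y\in\mathbb Z_+^{E(\Gamma)}$ supports a demand of $1/(4s)$ between the ends of every edge of $\Gamma$, then $y(E(\Gamma))\ge mg/(8s)$.*

*Proof.* This is clear if at least $m/2$ entries of $y$ are positive. Otherwise at least $m/2$ demands avoid their own edge, and thus use only paths with at least $g$ edges. □

The physical links are chosen by two-point sampling [7].

**Lemma 2.3.** *There is a set $\mathcal T\subseteq E(\Gamma)^s$ with $|\mathcal T|\le4m^2\ell^s$ and the following property. If $y^1,\dots,y^s\in\mathbb Z_+^{E(\Gamma)}$ each have total at least $mg/(8s)$, then $\sum_i y^i_{\tau_i}\ge s/2$ for some $\tau\in\mathcal T$.*

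*Proof.* Choose a prime $q$ with $m\le q\le2m$ and a surjection $\pi:\mathbb Z_q\to E(\Gamma)$. For $\alpha,\beta\in\mathbb Z_q$ put $K_{\alpha\beta}:=\{\pi(\alpha+j\beta):1\le j\le\ell\}$. Let $\mathcal T$ be the union of the sets $(K_{\alpha\beta})^s$.

Draw $\alpha,\beta$ independently and uniformly. Since $\ell\le q$, the points $\alpha+j\beta$ are uniform and pairwise independent. Fix $i$. For $k\ge1$, let $X_k$ count the indices $j$ with $y^i_{\pi(\alpha+j\beta)}\ge k$, and let $\mu_k:=\mathbb EX_k$. Then
$$\mu:=\sum_k\mu_k\ \ge\ \frac\ell q\cdot\frac{mg}{8s}\ \ge\ 1 .$$
From $\mathbb EX_k^2\le\mu_k+\mu_k^2$ and the Cauchy–Schwarz inequality we get $\Pr[X_k>0]\ge\mu_k/(1+\mu_k)$. Therefore
$$\mathbb E\max_{f\in K_{\alpha\beta}}y^i_f=\sum_k\Pr[X_k>0]\ge\frac{\mu}{1+\mu}\ge\frac12 .$$
For some $\alpha,\beta$ the $s$ maxima thus sum to at least $s/2$. Let $\tau_i$ attain the $i$-th maximum. □

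**Theorem 2.4.** *For every large $n$ and every $\omega\ge1$ there is an $n$-node instance with connected traffic, $B_e=2$ for all $e$, and all single-hop light-paths admissible, together with a point $x^*\in Q$ of positive cost, such that every design $y$ with $wy\le\omega\, wx^*$ satisfies*
$$\operatorname{cong}(y)\ge\frac s4=\Omega\!\left(\frac{\log n}{\log\log\log n}\right)\qquad\text{and}\qquad \frac{wy}{wx^*}\ge\frac g8=\Omega\!\left(\frac{\log n}{\log\log n}\right).$$

*Proof.* *The network.* Start with $s$ disjoint copies of the node set of $\Gamma$. For every $\tau\in\mathcal T$, add two new nodes joined by a link, the *bottleneck* $\tau$.

For each copy $i$ and each edge $f=uv$ of $\Gamma$, create a *long* light-path $p(i,f)$. It starts at the $i$-th copy of $u$, traverses all bottlenecks with $\tau_i=f$ in some order, and ends at the $i$-th copy of $v$. Consecutive items on this route are connected by two new links through a new node. Thus bottleneck $\tau$ lies on exactly one long path of each copy, and every other link lies on only one long path.

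So far there are at most $2sm+(s+2)|\mathcal T|$ nodes. Since $m\le n^{1/4+o(1)}$ and $\ell^s\le n^{1/4}$, this number is at most $n^{3/4+o(1)}$. Add further nodes to reach $n-1$, and finally a hub. Join the hub by a link, called a *spoke*, to one node of each copy and to every other node outside the copies. The resulting graph is simple and connected.

The admissible light-paths are the long paths and all single-hop paths. Long paths cost 1, spokes cost 0, and the other single-hop paths cost $\omega m+1$. The ends of each long path have demand $1/(4s)$, and the ends of each spoke have demand 1. There are no other demands, and the traffic is connected.

*The fractional point.* Let $x^*$ be $1/s$ on long paths, 1 on spokes, and 0 elsewhere. It has cost $m$, supports $D$, and respects all channel limits. It remains to show that $x^*\in P(S)$ for every $S$.

Let $O$ be the set of long paths in $O(S)$, let $\sigma$ be the number of spokes in $O(S)$, and put $k:=\lceil|O|/(4s)\rceil$. Then $b_0(S)=\sigma+k$. We claim that $O$ contains disjoint sets $A_1,\dots,A_s$ of size $k$, each lying within one copy.

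- For $k=0$ there is nothing to show.
- For $k=1$ the set $S$ splits some copy, so $|O|\ge s$ by edge-connectivity.
- For $k\ge2$ we have $|O|>4s(k-1)\ge2sk$. Forming sets of size $k$ within each copy leaves fewer than $sk$ paths unused, and hence yields at least $s$ sets.

Let $C_j$ consist of $A_j$ and those long paths of copy $j$ that belong to none of $A_1,\dots,A_s$. The sets $C_1,\dots,C_s$ partition the long paths. Let $x^j$ be the incidence vector of $C_j$ together with all spokes. Since $C_j$ meets at most two copies, $x^j$ uses every link at most twice. Moreover $x^j(O(S))\ge\sigma+k$. Hence $x^*=\frac1s\sum_jx^j\in P(S)$.

*The integer designs.* A design $y$ of cost at most $\omega m$ uses only long paths and spokes. Each copy meets just one spoke, so a simple virtual path between two of its nodes stays in the copy. Lemma 2.2 therefore applies to each vector $y^i:=(y_{p(i,f)})_f$. Summing over $i$ gives $wy\ge mg/8$. By Lemma 2.3, some bottleneck is used at least $s/2$ times. □

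The vectors $x^j$ respect the channel limits of the whole network. The theorem thus remains true if all of these limits are included in the definition of every $P(S)$.

If some nodes have no traffic of their own, the gap can be much larger.

**Proposition 2.5.** *For every large $n$ and every $\omega\ge1$ there is an $n$-node instance with a single demand, $B_e=1$ for all $e$, and all single-hop light-paths admissible, together with a point $x^*\in Q$ of positive cost, such that every design of cost at most $\omega\,wx^*$ has congestion at least $k:=\lfloor\sqrt n/2\rfloor$.*

*Proof.* Join two nodes $u,v$ with $D_{uv}=1$ by $k$ internally disjoint virtual routes of $k$ edges each. Give every route its own bottleneck link on two new nodes. Realize each edge of the route as a light-path of cost 1 through this bottleneck, using one new connecting node on either side. This takes $3k^2+k+2\le n$ nodes, and the remaining nodes are attached as leaves. Single-hop paths cost $\omega k+1$.

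Let $x^*$ be $1/k$ on the $k^2$ cheap paths and 0 elsewhere. It has cost $k$, supports $D$, and respects the channel limits. Given $S$, number the light-paths of each route by $1,\dots,k$. If $S$ separates $u$ from $v$, do this so that number $i$ on route $i$ belongs to $O(S)$. The paths with a given number then form an integer point of $P(S)$, and $x^*$ is the average of these points. Hence $x^*\in Q$.

A design of cost at most $\omega k$ contains a complete route, and so uses its bottleneck at least $k$ times. □

## 3 Rounding

In this section we show that Theorem 2.4 is best possible for connected traffic. Set
$$h:=\lceil\sqrt\lambda\,\rceil,\qquad\kappa:=\lceil8\sqrt\lambda/\ln\lambda\rceil,\qquad t:=\kappa h,\qquad\gamma:=\lceil\lambda^{3/4}\rceil .$$
Then $t=\Theta(\lambda/\ln\lambda)$, $n^{1/t}\le\lambda^{1/8}$, and $n^{1/h}\le e^h$.

**Sampling** Up to and including Theorem 3.4, let $V=\{1,\dots,n\}$ and let $x\ge0$ be an arbitrary vector indexed by the unordered pairs of nodes. Let $z$ have independent entries, where $z_p$ is a sum of independent 0-1 variables and $\mathbb Ez_p=tx_p$. A 0-1 variable $\xi$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Hence, for every set $Z$ of pairs and every pair $p$,
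$$\mathbb E\exp\big(\tfrac t2x(Z)-z(Z)\big)\le1\qquad\text{and}\qquad\Pr[z_p>0]\le tx_p.\tag{1}$$

For a metric $d$, put $\Lambda(d):=\sum_{i<n}d(i,i+1)$. We will bound $xd$ in terms of $zd$ and $\Lambda(d)$, for all metrics at once.

Let $\nu(v,\rho)$ be the number of nodes within distance at most $\rho$ of $v$. A pair $p$ is *wild* for $d$ if one of its ends $v$ satisfies
$$\nu(v,d(p)/2)>2^\gamma\,\nu(v,d(p)/4).$$
Otherwise it is *tame*. Tame pairs are handled by Bourgain's embedding [4]. The observation that it performs better where balls grow slowly is taken from [12].

**Lemma 3.1.** *With probability at least $1-n^{-2}$, every metric $d$ satisfies*
$$\sum_{p\text{ tame}}x_pd(p)\le o(1)\,\big(zd+t\Lambda(d)\big).$$

*Proof.* There are at most $n^q$ bipartitions of $V$ separating exactly $q\ge1$ of the pairs $\{i,i+1\}$. If $Z$ is the set of pairs separated by one of them, then (1) and Markov's inequality give $tx(Z)\le2z(Z)+8\lambda q$, except with probability $n^{-4q}$. With probability at least $1-n^{-2}$ this holds for all bipartitions. A finite Euclidean semimetric $\varphi$ is a nonnegative combination of cut semimetrics, so in this event
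$$t\,x\varphi\le2\,z\varphi+8\lambda\Lambda(\varphi).\tag{2}$$

Fix $d$, and let $K:=\lfloor\log_2n\rfloor+1$. Let $X_j$ contain each node independently with probability $2^{-j}$. With $d(\cdot,\emptyset):=0$, define
$$\varphi(u,v)^2:=\frac1K\sum_{j=1}^K\mathbb E\big(d(u,X_j)-d(v,X_j)\big)^2 .$$
This is a Euclidean semimetric, and $\varphi\le d$.

Let $uv$ be tame, with $\Delta:=d(u,v)$. Put $\mu(\rho):=\min(\nu(u,\rho),\nu(v,\rho))$ and
$$\rho_j:=\min\big(\Delta/2,\ \inf\{\rho\ge0:\mu(\rho)\ge2^j\}\big),\qquad 0\le j\le K.$$
Suppose that $\rho_j>\rho_{j-1}$. The open ball of radius $\rho_j$ around one end has fewer than $2^j$ nodes. The closed ball of radius $\rho_{j-1}$ around the other end has at least $2^{j-1}$ nodes. These balls are disjoint, so $X_j$ misses the first and meets the second with probability at least $\frac14(1-e^{-1/2})\ge\frac1{12}$. It follows that
$$\varphi(u,v)^2\ge\frac1{12K}\sum_j(\rho_j-\rho_{j-1})^2 .$$

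For $j_0:=\lfloor\log_2\mu(\Delta/4)\rfloor$ and $j_1:=\lfloor\log_2\mu(\Delta/2)\rfloor+1$ we have $\rho_{j_0}\le\Delta/4$ and $\rho_{j_1}=\Delta/2$. Tameness gives $j_1-j_0\le\gamma+1$. By Cauchy–Schwarz,
$$\Delta\le\sqrt{192K(\gamma+1)}\;\varphi(u,v)=O(\lambda^{7/8})\,\varphi(u,v).$$
By (2), the tame pairs contribute $O(\lambda^{7/8}/t)(zd+\lambda\Lambda(d))$. This proves the lemma because $\lambda^{7/8}=o(t)$ and $\lambda^{15/8}=o(t^2)$. □

For wild pairs we use spanners. An *interval* is a nonempty set of consecutive nodes. Given a family $\mathcal I$ of disjoint intervals and a set $F$ of pairs, contract each interval in the graph $(V,F)$ to a single node. Let $\operatorname{Far}_k(\mathcal I,F)$ be the set of pairs whose ends are then at least $2k$ edges apart, or disconnected. This set shrinks as $F$ grows. If all intervals of $\mathcal I$ have $d$-diameter at most $r$ and all pairs of $F$ have length at most $r$, the triangle inequality gives
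$$d(p)\ge4kr\ \Longrightarrow\ p\in\operatorname{Far}_k(\mathcal I,F).\tag{3}$$

Part (a) of the next lemma is the greedy spanner of [1]. Part (b) adapts the sampling lemma of [11].

**Lemma 3.2.** *Let $|\mathcal I|\le a$, and let $A$ be a set of pairs with both ends in $\bigcup\mathcal I$.*

*(a) There is $H\subseteq A$ with $|H|\le2an^{1/k}$ and $A\cap\operatorname{Far}_k(\mathcal I,H)=\emptyset$.*

*(b) If $F\subseteq A$ contains each $p\in A$ independently with probability $1-e^{-\varepsilon x_p}$, where $\varepsilon>0$, then $\mathbb E\,x(A\cap\operatorname{Far}_k(\mathcal I,F))\le2an^{1/k}/\varepsilon$.*

*Proof.* Scan $A$ in a fixed order, and keep a pair if it is far with respect to the pairs kept before. The kept pairs form a graph on $\mathcal I$ with no cycle of length at most $2k$. Such a graph has at most $|\mathcal I|+|\mathcal I|^{1+1/k}\le2an^{1/k}$ edges. This proves (a).

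For (b), do the same but keep only members of $F$. Let $\pi_p$ be the probability that $p$ is far when it is scanned. This event is independent of whether $p\in F$. A pair of $A\cap\operatorname{Far}_k(\mathcal I,F)$ was far when scanned and does not belong to $F$. Hence the expectation in (b) is at most
$$\sum_p\pi_px_pe^{-\varepsilon x_p}\le\frac1\varepsilon\sum_p\pi_p(1-e^{-\varepsilon x_p}).$$
The last sum is the expected number of kept pairs. □

A union bound over all spanners would cost $\Theta(\lambda)$ per edge in the exponent, which is too much at rate $t$. We avoid this in two stages. A coarse spanner, taken from an auxiliary sample, first confines the relevant pairs to a set of small weight. A fine spanner is then specified inside that set. The counting follows the idea of sample compression [15], and the conditioning on the auxiliary sample follows [17].

**Lemma 3.3.** *With probability at least $1-n^{-2}$, every metric $d$ satisfies*
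$$\sum_{p\text{ wild}}x_pd(p)\le32\,zd+\tfrac12\,xd+o(t)\,\Lambda(d).$$

*Proof.* Put $\varepsilon:=1/128$ and $\eta:=e^{-2h}$. Then $\eta t\le\varepsilon$ and $\eta te^h\le1$. Independently of $z$, let $F$ contain each pair $p$ independently with probability $1-e^{-\varepsilon x_p}$.

*Step 1: an event that does not depend on $d$.* A *frame* $(\mathcal I,Y)$ consists of a nonempty family $\mathcal I$ of disjoint intervals and the union $Y$ of some of them. There are at most $(2n^2)^a\le n^{3a}$ frames with $|\mathcal I|=a$. For a frame, put
$$U:=\{p\in\operatorname{Far}_h(\mathcal I,F):\ p\text{ has an end in }Y\}.$$
A *refinement* $(H,\mathcal J)$ of the frame consists of a set $H\subseteq U$ and a family $\mathcal J$ of disjoint intervals whose first and last nodes are ends of pairs in $H$. Both may be empty. The family $\mathcal J$ is determined by its sets of first and last nodes, so a given $H$ admits at most $16^{|H|}$ choices of $\mathcal J$. Put $Z:=U\cap\operatorname{Far}_t(\mathcal J,H)$, and note that $Z\cap H=\emptyset$.

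Summing over all frames and all their refinements with $H\subseteq\operatorname{supp}z$, define
$$\Psi(z,F):=\sum n^{-4|\mathcal I|}\Big(\frac\eta{16}\Big)^{|H|}\exp\Big(\tfrac t2x(Z)-z(Z)-\eta t\,x(U)\Big).$$
Fix $F$. The entries of $z$ on $H$ and on $Z$ are independent. By (1), the expected contribution of a frame is therefore at most
$$n^{-4|\mathcal I|}e^{-\eta tx(U)}\sum_{H\subseteq U}\prod_{p\in H}\eta tx_p\ \le\ n^{-4|\mathcal I|}.$$
Thus $\mathbb E\Psi\le\sum_{a\ge1}n^{-a}\le1$. With probability at least $1-n^{-2}$, the vector $z$ satisfies
$$\mathbb E_F\,\Psi(z,F)\le n^2.\tag{4}$$
From now on we fix such a $z$ and an arbitrary metric $d$.

*Step 2: the frame of a scale.* Call $R=2^i$, $i\in\mathbb Z$, a *scale* if the set $W_R$ of wild pairs with $R\le d(p)<2R$ is nonempty. Fix a scale and put
$$r:=\frac R{4t},\qquad\hat r:=\kappa r=\frac R{4h},\qquad L_R:=\{p:d(p)>r\}.$$

Give node $v$ the position $\sum_{i<v}d(i,i+1)$ on the real line. A *coarse piece* is a nonempty set consisting of all nodes with positions in a cell $[j\hat r,(j+1)\hat r)$, $j\in\mathbb Z_+$. *Fine pieces* are defined in the same way with $r$. Pieces are intervals of diameter at most $\hat r$ and $r$, respectively. Every coarse piece is a union of at most $\kappa$ fine pieces.

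Call $u$ *expanding* if $\nu(u,R)>2^\gamma\nu(u,R/4)$. Every pair of $W_R$ has an expanding end. Let $Y$ be the union of the coarse pieces containing an expanding node. Let $\mathcal I_R$ be the family of coarse pieces containing a node within distance $r$ of $Y$. We use the frame $(\mathcal I_R,Y)$ and write $a_R:=|\mathcal I_R|\ge 1$.

*Step 3: a bound for one scale.* Let $\mathcal E$ be the event $F\cap L_R=\emptyset$, which has probability $e^{-\varepsilon x(L_R)}$. Let $A$ be the set of pairs outside $L_R$ with an end in $Y$. Both ends of such a pair lie in $\bigcup\mathcal I_R$. Conditioning on $\mathcal E$ does not affect $F\cap A$, and $U\setminus L_R\subseteq A\cap \operatorname{Far}_h(\mathcal I_R,F\cap A)$. Lemma 3.2(b) gives
$$\mathbb E_F[x(U)\mid\mathcal E]\le x(L_R)+2a_Re^h/\varepsilon.\tag{5}$$

For any $F$ in $\mathcal E$ we now choose a refinement. Let $A':=(U\setminus L_R)\cap\operatorname{supp}z$. In each fine piece containing ends of pairs of $A'$, take the smallest interval containing these ends. This gives a family $\mathcal J$ of at most $\kappa a_R$ intervals.

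Apply Lemma 3.2(a) to $\mathcal J$ and $A'$ with $k=t$. Then add at most $2|\mathcal J|$ pairs of $A'$ to cover the first and last nodes of the intervals. We obtain a refinement $(H,\mathcal J)$ with
$$H\subseteq A',\qquad|H|\le4\kappa a_R\lambda^{1/8},\qquad Z\cap A'=\emptyset .$$
The last property implies $z(Z)\le z(L_R)$. Since $4h\hat r=4tr=R$, two applications of (3) give $W_R\subseteq U$ and $W_R\subseteq Z$.

We have $\ln(16/\eta)\le3h$ and $\kappa h=t\le\lambda$, so $4\lambda a_R+|H|\ln(16/\eta)\le16a_R\lambda^{9/8}$. Keeping only the term of $\Psi$ that belongs to this frame and refinement yields
$$\ln\Psi(z,F)\ge\tfrac t2x(W_R)-z(L_R)-\eta t\,x(U)-16a_R\lambda^{9/8}$$
for every $F$ in $\mathcal E$. On the other hand, Jensen's inequality and (4) give
$$\mathbb E_F[\ln\Psi\mid\mathcal E]\le\ln\big(n^2/\Pr[\mathcal E]\big)=2\lambda+\varepsilon x(L_R).$$
Combining these two bounds with (5), we get
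$$\tfrac t2x(W_R)\le z(L_R)+2\varepsilon x(L_R)+O(a_R\lambda^{9/8}).$$
Pairs of $W_R$ have length less than $2R=8tr$. Multiplying by $16r$ therefore gives
$$\sum_{p\in W_R}x_pd(p)\le16r\,z(L_R)+\tfrac14r\,x(L_R)+O(\lambda^{9/8}/\kappa)\,\hat r\,a_R.\tag{6}$$

*Step 4: summing over the scales.* A node $v\in\bigcup\mathcal I_R$ lies within distance $3\hat r\le R/8$ of an expanding node. Hence $\nu(v,2R)>2^\gamma\nu(v,R/8)$. As in [8], the ratios $\nu(v,2R)/\nu(v,R/8)$ telescope: their product over all powers of two is $n^4$. So each node belongs to $\bigcup\mathcal I_R$ for at most $4\log_2 n/\gamma=O(\lambda^{1/4})$ scales.

The cells of the pieces in $\mathcal I_R$ have total length $\hat ra_R$. They lie in $[0,2\Lambda(d)]$, because $\hat r\le R\le\Lambda(d)$. If such a cell contains a point $\xi$, then its piece contains the last node positioned at or before $\xi$, or the first node positioned after $\xi$. Each $\xi$ is therefore covered for only $O(\lambda^{1/4})$ scales, and
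$$\sum_R\hat r\,a_R=O(\lambda^{1/4})\,\Lambda(d).$$

Finally, for each pair $p$, the values $r=R/(4t)$ with $p\in L_R$ sum to at most $2d(p)$. Summing (6) over all scales proves the lemma, since $\lambda^{11/8}/\kappa=O(\lambda^{7/8}\ln\lambda)=o(t)$. □

**Theorem 3.4.** *For large $n$, with probability at least $1-2n^{-2}$, every metric $d$ satisfies*
$$xd\le65\,zd+\tfrac t2\Lambda(d).$$

*Proof.* Add the inequalities of Lemmas 3.1 and 3.3, subtract $\frac12xd$, and multiply by 2. □

**Back to two layers** We need two known facts about spanning trees of a multigraph.

1. If $x\ge0$ has weight at least 1 on every cut, then the spanning tree polytope contains a point $x'\le2x$. This follows from the theorem of Tutte and Nash-Williams, and $x'$ can be found in polynomial time [20, Chapters 50 and 51].
2. For $x'$ in the spanning tree polytope, swap rounding produces in polynomial time a random spanning tree $T$ with $\Pr[A\subseteq T]\le\prod_{p\in A}x'_p$ for every edge set $A$ [6].

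**Theorem 3.5.** *Let $n$ be large and $x\in Q_0$. Then there is a design $y$ with*
$$\operatorname{cong}(y)=O\!\left(\frac{\log n}{\log\log\log n}\right)\qquad\text{and}\qquad wy\le O\!\left(\frac{\log n}{\log\log n}\right)wx .$$
*In particular, this holds for every $x\in Q$ if the traffic is connected. If $\Pi$ is listed explicitly and $x$ is rational, a randomized polynomial-time algorithm finds such a design with probability at least $1/2$.*

*Proof.* Round each $tx_p$ independently to a neighbouring integer $z_p$ with mean $tx_p$. Independently, draw $t$ spanning trees $T_1,\dots,T_t$ of the virtual layer using the two facts above. With $\chi^T$ denoting an incidence vector, set
$$y:=65z+\sum_{i=1}^t\chi^{T_i}.$$

*Routing.* Fix the trees. If $V$ is numbered in depth-first order of $T_i$, then $\Lambda(d)\le2\chi^{T_i}d$ for every metric $d$. Apply Theorem 3.4 to each of these $t$ orders, adding up the entries of parallel light-paths. With probability at least $1-2t/n^2$, every metric satisfies
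$$xd\le65\,zd+t\min_i\chi^{T_i}d\le yd .$$
By Lemma 1.1, $y$ then supports $D$.

*Congestion.* For a link $e$, let $X_e:=z(\Pi[e])+\sum_i|T_i\cap\Pi[e]|$, so that $y(\Pi[e])\le65X_e$. For $\theta>0$, expanding the product and using the second fact gives
$$\mathbb Ee^{\theta|T_i\cap\Pi[e]|}=\mathbb E\prod_{p\in\Pi[e]}\big(1+(e^\theta-1)\chi^{T_i}_p\big)\le\exp(2e^\theta B_e).$$
Likewise $\mathbb Ee^{\theta z(\Pi[e])}\le\exp(te^\theta B_e)$. By independence, $\mathbb Ee^{\theta X_e}\le\exp(3te^\theta B_e)$.

Choose $\theta:=\frac12\ln\ln\lambda$. Then $3te^\theta=O(\lambda/\sqrt{\ln\lambda})$, which is at most $\lambda$. Hence
$$\Pr[X_e\ge4\lambda B_e/\theta]\le e^{-3\lambda B_e}\le n^{-3}.$$
There are fewer than $n^2$ links, so $\operatorname{cong}(y)\le520\lambda/\ln\ln\lambda$ with probability at least $1-1/n$.

*Cost.* We have $\mathbb E\,wy\le67t\,wx$, so $wy\le201t\,wx$ with probability at least $2/3$. All three events hold together with probability at least $1/2$. □

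## 4 Concluding remarks

For connected traffic, Theorems 2.4 and 3.5 determine the worst-case strength of the two-layer cutset closure up to constant factors. Its congestion gap is $\Theta(\log n/\log\log\log n)$, the same as that of the relaxation with connectivity cuts alone. No further class of facets of the polytope in [19] can change this order. These statements are asymptotic and use arbitrary nonnegative light-path costs, so they do not rule out a substantial benefit on instances of practical size.

Two questions remain open. We do not know whether the bound $\Omega(\sqrt n)$ for general traffic is tight. Also, like the polytope in [19], our closure adds inequalities in the capacity variables only. Inequalities that involve the flow variables as well might give a smaller gap.
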